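\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Attainable Limits of Online Estimates for a Class of Distributed Hysteresis Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper determines how inputs can move the parameter error of the gradient online estimator for a system with distributed hysteresis. The system contains one scalar operator, an integral of generalized play kernels against an unknown square integrable weight. The ridge function is Lipschitz, nondecreasing, and strictly increasing near the origin. The model is exact, and the memory starts from a known saturated state. Lyapunov's method shows that an input cycle followed by rest acts as a linear contraction on the infinite dimensional space of detectable errors that give no output at rest. We prove that every linear contraction of this space is a strong limit of such maps, even if the inputs are arbitrarily slow. We also construct two inputs, independent of the unknown weight, under which the state error tends to zero while every error in this space keeps almost all of its norm. Under the first, the error accumulates at every point of a sphere in this space. Under the second, it converges weakly to zero, so that the operator is identified uniformly over all histories although the weight is not identified in norm. A class of slow random inputs has the second property in probability.
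\end{abstract}

\section{Introduction}
Textbook accounts of adaptive estimation proceed in two stages. A Lyapunov function shows that the state error tends to zero, and a condition of persistent excitation is then added to show that the parameter error does too \cite{na,is}. This program is carried out for distributed parameter systems in \cite{bsdr}. Hysteresis operators of Preisach and Krasnoselskii--Pokrovskii type are natural candidates for it, since they are linear in an unknown weight \cite{kp,bs,bkw}. For Preisach operators with finitely many weights, Tan and Baras \cite{tb} give conditions on the input under which recursive estimates converge. Rachinskii and Ruderman \cite{rr} prove exponential convergence of a scheme based on output increments when the input is a suitable Markov chain. Dadashi, Bobade and Kurdila \cite{dbk} keep the weight infinite dimensional. They formulate an online estimator and study its approximation on bounded time intervals, but not the behavior of the distributed estimate as $t\to\infty$.

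The convergence theorems above describe inputs for which estimation succeeds. Our purpose is to find the whole range of outcomes. \emph{Does the structure of hysteresis restrict the distributed estimate in any way that the Lyapunov function does not?} One might expect that it does, since infinitely many parameters are driven by one scalar signal, through monotone kernels with a rigid rule for erasing memory.

The equations we study arise from a robot with one degree of freedom and a history dependent load. After feedback linearization the motion obeys $\ddot q+G_1\dot q+G_0q=y+u$, where $G_0,G_1>0$ and
\[
y(t)=\iint_\Delta\kappa(s,t,q)\mu(s)\,ds .
\]
More generally, consider the case of the model in \cite{dbk} with a single scalar operator,
\begin{equation}
\dot X=AX+B\big(\ip{\phi(t)}{\mu}+u\big),\qquad \phi(t)=\kappa(\cdot,t,f),\qquad f=a(X).
\end{equation}
Here $\mu\in P=L^2(\Delta)$, the matrix $A$ is Hurwitz, and $B$ is a nonzero column. We call $\phi$ the regressor. The word \emph{input} always refers to the signal $f$ that drives the hysteresis. For the robot, any bounded smooth displacement $f$ with bounded $\dot f,\ddot f$ is produced by a bounded force $u$.

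Let $\mathcal P>0$ satisfy $A^T\mathcal P+\mathcal PA=-Q<0$. The errors $\tilde X=X-\hat X$ and $\tilde\mu=\mu-\hat\mu$ of the gradient estimator obey
\begin{equation}\label{eq:err}
\dot{\tilde X}=A\tilde X+B\ip{\phi}{\tilde\mu},\qquad
\dot{\tilde\mu}=-\phi\,B^T\mathcal P\tilde X,\qquad \tilde X(0)=0 .
\end{equation}
These are the error equations of \cite[Section 4]{dbk}, with the Lyapunov weight used in Section 5 of that paper. They imply
\begin{equation}\label{eq:lyap}
\frac{d}{dt}\big(\tilde X^T\mathcal P\tilde X+\|\tilde\mu\|^2\big)=-\tilde X^TQ\tilde X .
\end{equation}

We work under the assumptions on the ridge function and the initial memory stated in Section \ref{sec:kernels}. Theorem \ref{th:contr} shows that, up to closure and on detectable errors that give no output at rest, Equation \ref{eq:lyap} is the only restriction: input cycles realize every linear contraction. Theorems \ref{th:limits} and \ref{th:random} describe the behavior as $t\to\infty$. All three rest on Theorem \ref{th:group}, which says that infinitely slow cycles produce a dense subset of an infinite dimensional orthogonal group.

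Several ingredients are classical. Convergence of finite dimensional gradient laws is discussed in \cite{as}, and Tsakalis \cite{ts} uses bounded perturbations to make such estimates drift. No perturbation is present here. Turning a vector at little cost by many nearby projections is the device behind the products of projections that fail to converge in norm \cite{kpz}, where the subspaces are designed for the purpose. The slow limit of Equation \ref{eq:err} is Kato's adiabatic transport \cite{kato}. In finite dimensions, groups of such transports are computed from curvature by means of small parallelograms \cite{ams,zr}. That computation is not available here, because a memory state can be left in only two directions and its motion cannot be retraced. We use instead a singularity of the distributed model: the derivative of the regressor with respect to one reversal value is only H\"older continuous, with exponent $1/2$, in the preceding one.

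\section{History Dependent Operators}
\subsection{Kernels and Memory States}\label{sec:kernels}
We take $\Delta=\{-1\le s_1\le s_2\le1\}$ and inputs with values in $[-1,1]$. The following hypothesis is in force throughout.
\begin{enumerate}
\item[(G)] The ridge function $\gamma:\R\to\R$ is Lipschitz and nondecreasing, and it is strictly increasing on a neighborhood of $0$.
\end{enumerate}
A shift of the input moves any interval of strict increase to the origin, so ramps and sigmoids are covered.

In the coordinates $r=(s_2-s_1)/2$ and $c=(s_1+s_2)/2$ we have $\Delta=\{0\le r\le1,\ |c|\le1-r\}$. The generalized play kernel of \cite{dbk} is $\kappa(s,t,f)=\gamma(p_r(t)-c)$, where
\[
p_r(t)=\begin{cases}\max\{p_r(t_0),f(t)-r\}& f\text{ increasing on }[t_0,t],\\
\min\{p_r(t_0),f(t)+r\}& f\text{ decreasing on }[t_0,t].\end{cases}
\]
The function $\psi(r)=p_r(t)$ is the memory state, and we write $\phi(\psi)(r,c)=\gamma(\psi(r)-c)$. We always start from $f(0)=-1$ and $\psi_0(r)=r-1$, the state left by a descent from $1$ to $-1$. Put $\phi_0=\phi(\psi_0)$.

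Every state is $1$-Lipschitz and satisfies $|\psi(r)|\le1-r$, so the uniform closure $\Psi$ of the reachable states is compact. By (G), $\phi(\psi)$ is nonconstant in $c$ for each $r<1$. In particular it does not vanish identically on any set $\{r>\rho\}$ with $\rho<1$, and $\|\phi\|$ is bounded away from zero on $\Psi$. The recursion also shows that $\|\dot\phi\|\le C|\dot f|$, and that $f\mapsto\phi$ is Lipschitz in the supremum norm.

\subsection{Loops and Detectable Errors}
Suppose that $\psi(r)=\beta+r$ for $r\le(\alpha-\beta)/2$. A \emph{loop in $[\beta,\alpha]$} at $\psi$ is a piecewise linear input with values in this interval that starts and ends at $\beta$. It does not move $p_r$ for $r\ge(\alpha-\beta)/2$, and it restores $\psi$. A \emph{cycle} is a loop in $[-1,1]$ at $\psi_0$. A \emph{smooth cycle} is a cycle reparametrized so that it is $C^\infty$ and constant near its ends.

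We use the standard wiping-out property \cite[Chapter 2]{bs}. Every state met during a loop is also reached from $\psi$ by a \emph{reduced sequence} $\beta=x_0\to x_1\to\dots\to x_k$ in $[\beta,\alpha]$, whose strokes alternate in direction and have nonincreasing lengths. For $x$ between $x_i$ and $x_{i+1}$, the excursion $x_i\to x\to x_i$ restores the state. A stroke of this sequence with endpoints $\beta'\le\alpha'$ changes $\phi$ by $\pm\mathcal E(\beta',\alpha')$, where
\[
\mathcal E(\beta',\alpha')(r,c)=\max\{\gamma(\alpha'-r-c)-\gamma(\beta'+r-c),\,0\}.
\]
Hence the increments $\phi(t)-\phi(\psi)$ of all loops in $[\beta,\alpha]$ have closed span
\[
D(\beta,\alpha)=\overline{\operatorname{span}}\{\mathcal E(\beta',\alpha'):\beta\le\beta'\le\alpha'\le\alpha\}.
\]
The elements of this space vanish for $r>(\alpha-\beta)/2$. For $0<\rho\le1$ define
\[
S_\rho=\R\phi_0+D(-1,2\rho-1),\qquad K_\rho=S_\rho\cap\phi_0^\perp,\qquad S=S_1,\qquad K=K_1 .
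\]
These spaces are infinite dimensional, since the supports of the functions $\mathcal E(-1,\alpha)$ extend to different values of $r$.

The space $S$ is the closed span of all regressors. A component of $\tilde\mu$ in $S^\perp$ affects no output and is constant under Equation \ref{eq:err}. We therefore call $S$ the space of \emph{detectable} errors. Its subspace $K$ consists of those that give no output in the initial state.

If $\gamma$ is bounded and real analytic, then $S=P$. Indeed, $\ip{w}{\mathcal E(\beta,\alpha)}$ is twice the integral of $(\gamma'*w(r,\cdot))(v)$ over the triangle $\beta+r<v<\alpha-r$. If all these integrals vanish, then for almost every $r$ the convolution vanishes on an interval, and hence on $\R$. The Fourier transform of $w(r,\cdot)$ is then entire and zero near the origin, so $w=0$.

\subsection{Transport Along an Input}
Write $(p\otimes q)w=\ip qw p$ and $p\wedge q=p\otimes q-q\otimes p$. With $n=\phi/\|\phi\|$, the \emph{transport} along an input is the solution of
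\begin{equation}\label{eq:U}
\dot U=\Omega U,\qquad U(0)=I,\qquad \Omega=\dot n\wedge n=\frac{\dot\phi\wedge\phi}{\|\phi\|^2}.
\end{equation}
The operator $U(t)$ is orthogonal, rate independent, and maps $n(0)$ to $n(t)$. It fixes every vector orthogonal to the regressors met so far. The difference $U(t)-I$ is compact, being an integral of operators of rank at most two. If $w\perp\phi(0)$, then $w(t)=U(t)w$ satisfies
\begin{equation}\label{eq:lambda}
w(t)\perp\phi(t),\qquad \dot w=\lambda\phi,\qquad \lambda=-\ip{\dot\phi}{w}/\|\phi\|^2 .
\end{equation}
By Appendix A, the transport is a Lipschitz function, in operator norm, of the reversal values of the input.

If $\phi$ were a function of the current value of $f$, Equation \ref{eq:U} would be an ordinary differential equation in that value, and every cycle would have transport $I$. With memory, loops fix only the vectors that they cannot detect.

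\begin{lemma}\label{lem:fixed}
Suppose that $\psi(r)=\beta+r$ for $r\le(\alpha-\beta)/2<1$ and that $w\perp\phi(\psi)$. Then $w$ is fixed by the transport of every loop in $[\beta,\alpha]$ at $\psi$ if and only if $w\perp D(\beta,\alpha)$.
\end{lemma}
\begin{proof}
Sufficiency is clear. Suppose that $w$ is fixed by every loop. Then $w(t)$ depends only on the current state, because the transport along the descent from that state to $\beta$ is injective and sends $w(t)$ to $w$.

Take an excursion $x_i\to x\to x_i$ from a reduced sequence, run at unit speed, and put $d=|x-x_i|$ and $v=(x+x_i)/2$. Since the state is restored, Equation \ref{eq:lambda} and continuity in $(r,c)$ give
\[
\int_0^{2d}\lambda(t)\,\gamma(p_r(t)-c)\,dt=0\qquad\text{for all }(r,c)\in\Delta .
\]
Let $\Lambda(t)=\int_0^t\lambda$. A point with $r>d/2$ at which the regressor is nonzero gives $\Lambda(2d)=0$. Now take $(r,c)=(d/2-\varepsilon,v)$. The value $p_r-v$ crosses $[-\varepsilon,\varepsilon]$ during $[d-2\varepsilon,d]$, crosses back during $[2d-2\varepsilon,2d]$, and is otherwise constant. Integration by parts yields
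\[
\big(\gamma(\varepsilon)-\gamma(-\varepsilon)\big)\big(\Lambda(d)+O(\varepsilon)\big)=0 .
\]
By (G), $\Lambda(d)=0$. As $x$ is arbitrary, $\lambda$ vanishes almost everywhere on every stroke of a reduced sequence. Thus $w(t)=w$ at every state, and $w$ is orthogonal to all the regressors met.
\end{proof}

\section{Controllability: The Group of Input Cycles}
\begin{theorem}\label{th:group}
Suppose that (G) holds and $0<\rho\le1$. Then the transports of the cycles with values in $[-1,2\rho-1]$ are dense in the orthogonal group of $K_\rho$ in the strong operator topology.
\end{theorem}

We prepare the proof with some notation and two lemmas. These transports form a semigroup and are the identity on $K_\rho^\perp$. Let $G$ be their strong closure in the orthogonal group of $P$. As for compact groups \cite{js}, recurrence supplies inverses. Since $U-I$ is compact, $U$ has an orthonormal basis of complex eigenvectors. Dirichlet's approximation theorem gives $k_i\to\infty$ with $U^{k_i}\to I$ strongly, so $U^{-1}\in G$. Thus $G$ is a group. It is connected, because a cycle can be scaled continuously to a constant.

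Let $\g$ be the set of bounded skew operators $Y$ with $e^{tY}\in G$ for all $t$. By the Lie product formulas it is a norm closed Lie algebra, and it is invariant under conjugation by $G$. If $G$ contains elements $I+\varepsilon Y+o(\varepsilon)$ as $\varepsilon\downarrow0$, then taking powers shows that $Y\in\g$. For skew $Y$ we have
\begin{equation}\label{eq:bracket}
[Y,p\wedge q]=Yp\wedge q+p\wedge Yq .
\end{equation}
We also use the following fact.
\begin{enumerate}
\item[(F)] If $p\wedge q\neq0$ leaves a closed subspace $W$ invariant, then $\operatorname{span}\{p,q\}$ lies in $W$ or in $W^\perp$.
\end{enumerate}
Indeed, the projection onto $W$ commutes with $p\wedge q$. It therefore preserves this plane and commutes with a quarter turn of it, so it is $0$ or $I$ there.

For $-1<\beta<\alpha<2\rho-1$, let $\Phi=\Phi(\alpha,\beta)$ and $T=T(\alpha,\beta)$ be the regressor and the transport after the input $-1\to\alpha\to\beta$. With $r_0=(\alpha-\beta)/2$, the state is $\beta+r$ for $r\le r_0$ and $\max\{\alpha-r,r-1\}$ for $r\ge r_0$. Hence
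\begin{equation}\label{eq:dPhi}
\partial_\beta\Phi=\gamma'(\beta+r-c)\,1_{\{r<r_0\}} .
\end{equation}
This derivative is continuous in $(\alpha,\beta)$, by continuity of translation in $L^2$.

Let $R_\ell$ be the transport of a loop $\ell$ in $[\beta,\alpha]$ at this state. Comparing the cycle $-1\to\alpha\to\beta\to-1$ with and without $\ell$ shows that $T^{-1}R_\ell T\in G$. By Lemma \ref{lem:fixed}, the common fixed space of the $R_\ell$ is the orthogonal complement of
\[
L=L(\alpha,\beta)=\big(\R\Phi+D(\beta,\alpha)\big)\cap\Phi^\perp .
\]
The sum is direct, as one sees on $\{r>r_0\}$. So there is a unique $N=N(\alpha,\beta)\in L$ such that
\begin{equation}\label{eq:N}
\ip{N}{\sigma\Phi+\chi}=\sigma\qquad\text{whenever }\chi\in D(\beta,\alpha)\text{ and }\sigma\Phi+\chi\in L .
\end{equation}
Let $V=V(\alpha,\beta)\subset L$ be the closed span of the vectors $u_\ell=N-R_\ell^{-1}N$.

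\subsection{Plane Rotations}
\begin{lemma}\label{lem:rot}
The spaces $V$ have the following properties.
\begin{enumerate}
\item[(i)] $T^{-1}(p\wedge q)T\in\g$ for all $p,q\in V$.
\item[(ii)] $N\in V$, and $\dim V\ge2$ if $N\ne0$.
\item[(iii)] $V$ is infinite dimensional for some $(\alpha,\beta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Parametrize a loop $\ell$ by $[0,1]$, let $U(t)$ be the transport along it, and put $R=U(1)$. For $w\perp\Phi$, Equations \ref{eq:lambda} and \ref{eq:N} give $\ip N{Rw-w}=\int_0^1\lambda\,dt$. Consequently
\begin{equation}\label{eq:u}
u_\ell=\int_0^1\frac{U^{-1}\dot n}{\|\phi\|}\,dt ,
\end{equation}
since both sides are orthogonal to $\Phi$ and have the same product with every such $w$.

We first lower $\beta$, and the whole loop with it, by $\varepsilon>0$. This lowers $p_r(t)$ by $\varepsilon$ for $r\le r_0$ and leaves it unchanged for $r\ge r_0+\varepsilon/2$. The strip between contributes to $\phi$ a constant vector of norm $O(\varepsilon^{3/2})$. By continuity of translation in $L^2$ we have, uniformly in $t$, $\dot n_\varepsilon\to\dot n$ and $n_\varepsilon=n+\varepsilon m+o(\varepsilon)$, where
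\[
m=-\frac{\zeta-\ip\zeta n n}{\|\phi\|},\qquad \zeta(t)=\gamma'(p_r(t)-c)\,1_{\{r<r_0\}} .
\]
Put $J=m(0)\wedge n(0)=m(1)\wedge n(1)$. Equation \ref{eq:U} gives $T_\varepsilon=(I+\varepsilon J)T+o(\varepsilon)$, and Appendix A gives
\[
R^{-1}R_\varepsilon=I+\varepsilon\,(R^{-1}JR-J+Y)+o(\varepsilon),\qquad
Y=\int_0^1U^{-1}(\dot n\wedge m)U\,dt .
\]
The terms containing $J$ cancel in the product
\[
(T^{-1}RT)^{-1}\,(T_\varepsilon^{-1}R_\varepsilon T_\varepsilon)=I+\varepsilon\,T^{-1}YT+o(\varepsilon).
\]
Therefore $T^{-1}YT\in\g$.

We next keep $\beta$ and $\ell$ fixed and replace $\alpha$ by $\alpha+2\delta$ with $\delta>0$ small. Along the loop, $\phi(t)$ changes by a constant vector of norm $O(\delta)$, and $\dot\phi$ does not change. Thus $n,\dot n,\|\phi\|$ and $U$ change by $O(\delta)$, and so does $T$ by Appendix A. However, $\zeta$ changes by
\[
\xi_\delta=\gamma'(\beta+r-c)\,1_{\{r_0<r<r_0+\delta\}} .
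\]
Since $|\beta+r_0|<1-r_0$, hypothesis (G) shows that $\|\xi_\delta\|$ has exact order $\delta^{1/2}$. Moreover $\ip{\xi_\delta}{\phi}=O(\delta)$ and $\ip{\xi_\delta}{\dot\phi}=0$. Hence $\Omega\xi_\delta=O(\delta)$ and $U^{-1}\xi_\delta=\xi_\delta+O(\delta)$, while $m$ changes by $-\xi_\delta/\|\phi\|+O(\delta)$. By Equation \ref{eq:u}, the two elements of $\g$ differ by $T^{-1}(\xi_\delta\wedge u_\ell)T+O(\delta)$. With $b_\delta=\xi_\delta/\|\xi_\delta\|$ we obtain
\[
T^{-1}(b_\delta\wedge u_\ell)T+O(\delta^{1/2})\in\g .
\]
The unit vectors $b_\delta$ do not depend on $\ell$, and they tend weakly to zero. For two loops, Equation \ref{eq:bracket} then gives
\[
[\,b_\delta\wedge u_\ell,\ b_\delta\wedge u_{\ell'}]\longrightarrow u_{\ell'}\wedge u_\ell
\]
in norm. This proves (i).

(ii) Loops can be concatenated, so $R_\ell^{-1}V\subset V$. Let $N'$ be the component of $N$ orthogonal to $V$. Then
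\[
\ip{N'}{R_\ell^{-1}N'}=\ip{N'}{R_\ell^{-1}N}=\ip{N'}N=\|N'\|^2 .
\]
Thus $N'$ is a common fixed vector that lies in $L$, and so $N'=0$. If $N\ne0$, some loop moves $N$. Shrinking that loop continuously, we find one with $R_\ell^{-1}N\neq\pm N$, so $\dim V\ge2$.

(iii) Fix $\alpha$. We claim that for some $\beta$ the vector $\Phi$ is not orthogonal to $D(\beta,\beta+d)$ for any small $d>0$. Take any $\beta_0$. If it fails, then $\Phi(\alpha,\beta_0)\perp D(\beta_0,\beta_0+d_0)$ for some $d_0\in(0,\alpha-\beta_0)$. Let $\beta_0<\beta<\beta+d<\beta_0+d_0$. The continuous functions $\mathcal E(\beta,\beta+d)$ and $\Phi(\alpha,\beta)-\Phi(\alpha,\beta_0)$ are nonnegative, and both are positive at $(r,c)=(0,\beta)$. Hence $\ip{\Phi(\alpha,\beta)}{\mathcal E(\beta,\beta+d)}>0$, which proves the claim.

For such a $\beta$ and each small $d$, choose $\chi\in D(\beta,\beta+d)$ with $\Phi+\chi\perp\Phi$. Equation \ref{eq:N} gives $\ip N\chi=1$. By Lemma \ref{lem:fixed}, $u_\ell\ne0$ for some loop in $[\beta,\beta+d]$. So $V$ meets each of the spaces $L(\alpha,\beta)\cap(\R\Phi+D(\beta,\beta+d))$ nontrivially. These spaces decrease to $\{0\}$ as $d\downarrow0$, because a common element is a multiple of $\Phi$. This is impossible if $V$ has finite dimension.
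\end{proof}

\subsection{Irreducibility}
\begin{lemma}\label{lem:irr}
Suppose that $K_\rho=W_1\oplus W_2$ is an orthogonal decomposition into closed $G$-invariant subspaces. Then $W_1$ or $W_2$ is zero.
\end{lemma}
\begin{proof}
Fix $\alpha$ and put $W_i(\beta)=T(\alpha,\beta)W_i$. The projection onto $W_i(\beta)$ commutes with all $R_\ell$, and hence with the projection onto $L(\alpha,\beta)$. By Lemma \ref{lem:rot}(i),(ii) and (F), the two sets
\[
\mathcal B_i=\{\beta\in(-1,\alpha):N(\alpha,\beta)\perp W_i(\beta)\}
\]
cover $(-1,\alpha)$.

Suppose that $\beta\in\mathcal B_i$ is a limit of points $\beta'<\beta$ of $\mathcal B_i$. Take $w\in W_i(\beta)\cap L(\alpha,\beta)$ and transport it along the descent to $\beta'$. Both $w$ and the regressors on this descent lie in $\R\Phi(\alpha,\beta')+D(\beta',\alpha)$, so the result $w'$ lies in $W_i(\beta')\cap L(\alpha,\beta')$. Since $\beta,\beta'\in\mathcal B_i$, Equation \ref{eq:N} gives $w\in D(\beta,\alpha)$ and $w'\in D(\beta',\alpha)$. Both therefore vanish on $\{r>(\alpha+1)/2\}$. On that set $w'-w$ is $\phi_0$ times the integral of $\lambda$ over the descent, so this integral is zero. The function $\lambda$ is continuous by Equation \ref{eq:dPhi}. Letting $\beta'\uparrow\beta$, we find that $w\perp\partial_\beta\Phi$.

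Let $h=h(\alpha,\beta)$ be the component of $\partial_\beta\Phi$ orthogonal to $\Phi$. Difference quotients from the right show that $h\in L(\alpha,\beta)$. Its projection onto $W_i(\beta)$ is thus one of the vectors $w$ just considered, and so $h\perp W_i(\beta)$.

All but countably many points of a subset of $\R$ are limits of that subset from below. By continuity, $T^{-1}h\in W_1\cup W_2$ for all $(\alpha,\beta)$. Also $h\ne0$, since $\partial_\beta\Phi$ is nonzero and vanishes on $\{r>r_0\}$, while $\Phi$ does not. The set of pairs $(\alpha,\beta)$ is connected, so we may assume that $T^{-1}h\in W_1$ throughout.

For $w\in W_2$, Equation \ref{eq:lambda} now shows that $T(\alpha,\beta)w$ is independent of $\beta$. It equals $U_\alpha w$, where $U_\alpha\in G$ is the transport of $-1\to\alpha\to-1$. Hence $W_2=U_\alpha W_2$ is orthogonal to every $\Phi(\alpha,\beta)$. By continuity it is orthogonal to every $\mathcal E(\beta,\alpha)=\Phi(\alpha,\alpha)-\Phi(\alpha,\beta)$, and hence to $S_\rho$. Thus $W_2=0$.
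\end{proof}

\begin{proof}[Proof of Theorem \ref{th:group}]
The group $G$ is closed and connected, and it acts irreducibly on $K_\rho$ by Lemma \ref{lem:irr}. By Lemma \ref{lem:rot}(i),(iii), $\g$ contains $p\wedge q$ for all $p,q$ in some three dimensional subspace. Appendix B shows that such a group is the full orthogonal group.
\end{proof}

\section{Online Identification}
We now return to the estimator. We write $z=\ip\phi{\tilde\mu}$ for the output error, $\Pi_K$ for the orthogonal projection onto $K$, and $\|\cdot\|_2$ for the norm of $L^2(0,\infty)$.

\subsection{The Estimation Equations for Slow Inputs}
\begin{theorem}\label{th:slow}
Suppose that (G) holds. There are $\omega_0,\nu,C>0$ such that for every smooth, piecewise monotone input with $|\dot f|\le\omega_0$ and every $\tilde\mu(0)\in S$,
\begin{equation}\label{eq:fast}
|\tilde X(t)|+|z(t)|\le Ce^{-\nu t}|z(0)|+C\|\tilde\mu(0)\|\int_0^te^{-\nu(t-\tau)}|\dot f(\tau)|\,d\tau .
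\end{equation}
If also $\dot f\in L^2$, then $\tilde X,z\to0$, and there is $w_\infty\in K$ such that
\begin{equation}\label{eq:asym}
\|\tilde\mu(t)-U(t)w_\infty\|\to0,\qquad
\|w_\infty-\Pi_K\tilde\mu(0)\|\le C\|\dot f\|_2\big(|z(0)|+\|\dot f\|_2\|\tilde\mu(0)\|\big).
\end{equation}
\end{theorem}
\begin{proof}
The vector $Z=(\tilde X,z)$ satisfies
\[
\dot Z=\mathcal A(\|\phi\|^2)Z+\begin{bmatrix}0\\ \ip{\dot\phi}{\tilde\mu}\end{bmatrix},\qquad
\mathcal A(\sigma)=\begin{bmatrix}A&B\\-\sigma B^T\mathcal P&0\end{bmatrix}.
\]
For fixed $\sigma>0$, LaSalle's principle applied to $\tilde X^T\mathcal P\tilde X+z^2/\sigma$ shows that $\mathcal A(\sigma)$ is Hurwitz. The solution $\mathcal S(\sigma)$ of $\mathcal A^T\mathcal S+\mathcal S\mathcal A=-I$ is smooth in $\sigma$, and $\|\phi\|^2$ stays in a compact subset of $(0,\infty)$. Along the homogeneous system, $Z^T\mathcal SZ$ has derivative at most $-(1-C|\dot f|)|Z|^2$. That system is therefore uniformly exponentially stable when $\omega_0$ is small. Since $\|\tilde\mu(t)\|\le\|\tilde\mu(0)\|$, variation of constants gives Equation \ref{eq:fast}.

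Let $w=\tilde\mu-zn/\|\phi\|$ be the component of $\tilde\mu$ orthogonal to $\phi$. Because $\dot{\tilde\mu}$ is parallel to $n$,
\[
\dot w=\Omega w-\frac{z\,\dot n}{\|\phi\|},\qquad\text{and so}\qquad
\Big\|\frac d{dt}(U^{-1}w)\Big\|\le C|z|\,|\dot f| .
\]
If $\dot f\in L^2$, the right side of Equation \ref{eq:fast} tends to zero. Young's inequality gives $\|z\|_2\le C(|z(0)|+\|\dot f\|_2\|\tilde\mu(0)\|)$. Hence $U^{-1}w$, which lies in $K$, converges to a vector $w_\infty$ with the stated properties.
\end{proof}

\subsection{Attainable Error Maps}
Apply a smooth cycle $f$, at any speed, and then hold the input at $-1$. In the notation of the last proof, $w$ is then constant and $Z$ decays exponentially. This defines the \emph{error map}
\[
M_f:K\to K,\qquad M_f\,\tilde\mu(0)=\lim_{t\to\infty}\tilde\mu(t).
\]
It is linear, and $\|M_f\|\le1$ by Equation \ref{eq:lyap}. Our main result is the converse.

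\begin{theorem}\label{th:contr}
Suppose that (G) holds. Let $M:K\to K$ be any linear operator with $\|M\|\le1$, let $w_1,\dots,w_k\in K$, and let $\eta>0$. Then there is a smooth cycle $f$ with $|\dot f|,|\ddot f|\le\eta$ such that
\[
\|M_fw_i-Mw_i\|<\eta\qquad\text{for }i=1,\dots,k .
\]
\end{theorem}
\begin{proof}
Let $\mathcal C$ be the strong closure of the maps $M_f$ with $|\dot f|,|\ddot f|\le\eta$. It is closed under composition, as we see by separating two cycles with a long pause. Slowing a fixed cycle makes $\|\dot f\|_2\to0$, so by Theorem \ref{th:slow} its error map tends in norm to its transport. By Theorem \ref{th:group}, $\mathcal C$ contains every orthogonal map of $K$.

Let $f$ be a slow version of $-1\to0\to-1$. Equation \ref{eq:err} expresses $M_f-I$ as an integral of rank one operators, so it is compact. If $\|M_fw\|=\|w\|$, then Equation \ref{eq:lyap} forces $\tilde X\equiv0$, whence $\tilde\mu\equiv w$ and $w\perp\phi(t)$ for all $t$. The regressor at $f=0$ is not parallel to $\phi_0$, so $M_f$ is not an isometry. On the other hand, it is as close as we wish to an orthogonal map, and in particular it is invertible.

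By polar decomposition, $\mathcal C$ contains $(M_f^*M_f)^{1/2}$. This operator has an orthonormal eigenbasis $v_1,v_2,\dots$ with eigenvalues $\sigma_i\to1$, where $\sigma_1<1$ and $\sigma_1$ can be made arbitrarily close to $1$. Conjugate it by the map that exchanges $v_i$ and $v_{i+j}$ for $2\le i\le j$, and let $j\to\infty$. We obtain $I-(1-\sigma_1)v_1\otimes v_1\in\mathcal C$. Taking conjugates, powers and limits gives
\[
I-(1-\sigma)\,v\otimes v\in\mathcal C\qquad\text{for all }\sigma\in[0,1]\text{ and all unit }v\in K .
\]
By the singular value decomposition, $M$ agrees on $\operatorname{span}\{w_i\}$ with a finite product of these operators followed by an orthogonal map.
\end{proof}

In particular, the limits attainable from one error $w\in K$ are dense in the ball of radius $\|w\|$ in $K$. For two orthogonal errors, one cycle can nearly remove the first and nearly reverse the sign of the second.

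\subsection{Limit Sets and Weak Convergence}
Because Theorem \ref{th:group} controls any finite number of errors at once, the inputs in the next theorem require no knowledge of $\mu$.

\begin{theorem}\label{th:limits}
Suppose that (G) holds and $\eta>0$. There are smooth inputs $f_a$ and $f_b$, whose first two derivatives are bounded by $\eta$ and tend to zero, with the following properties for every $\tilde\mu(0)\in S$. Under either input $\tilde X\to0$, and $\|\tilde\mu(t)\|$ has a limit
\[
\varrho\ \ge\ \|\Pi_K\tilde\mu(0)\|-\eta\|\tilde\mu(0)\| .
\]
\begin{enumerate}
\item[(a)] Under $f_a$, the set of limit points of $\tilde\mu(t)$ in norm is exactly
\[
\{w\in S:\ \|w\|=\varrho,\ \ \ip{\phi(\psi)}w=0\text{ for some }\psi\in\Psi\}.
\]
\item[(b)] Under $f_b$, $\tilde\mu(t)\to0$ in $L^2(\{r>\rho\})$ for every $\rho>0$. Consequently $\hat\mu(t)\to\mu$ weakly in $P$, and
\[
\sup_{\psi\in\Psi}|\ip{\phi(\psi)}{\hat\mu(t)-\mu}|\to0 .
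\]
\end{enumerate}
\end{theorem}
\begin{proof}
Any sequence of cycles can be run so slowly that $\dot f$ and $\ddot f$ are small and tend to zero, and $\|\dot f\|_2$ is as small as we wish. Theorem \ref{th:slow} then gives the first assertions, with $\varrho=\|w_\infty\|$. It remains to choose the cycles so that $U(t)w$ has the required behavior for every $w\in K$.

(a) The strong topology on the orthogonal group of $K$ is separable and metrizable. Choose a dense sequence $O_i$ in this group, and finite inputs $\pi_k$ whose final states $\psi_k$ are dense in $\Psi$. List the pairs $(i,k)$ so that each occurs infinitely often. At stage $j$, use Theorem \ref{th:group} to bring the accumulated transport within $1/j$ of $O_i$. Then apply $\pi_k$ and descend to $-1$.

The transport of $\pi_k$ maps $K$ onto $S\cap\phi(\psi_k)^\perp$. Hence every vector of norm $\|w\|$ in that space is a limit point of $U(t)w$. The limit set is closed, so it contains the set in (a). The reverse inclusion follows from $z\to0$ and the compactness of $\Psi$.

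(b) Let $H_\rho$ denote multiplication by $1_{\{r>\rho\}}$, where $\rho\le1/2$. Suppose that $w\in S_\rho$ is orthogonal to a regressor $\phi$ produced by an input in $[-1,2\rho-1]$. Then $H_\rho w$ is a multiple of $H_\rho\phi=H_\rho\phi_0$, and $\ip{H_\rho w}{H_\rho\phi}=-\ip w{(I-H_\rho)\phi}$. Since $\phi$ is uniformly bounded,
\begin{equation}\label{eq:conc}
\|H_\rho w\|\le C\sqrt\rho\,\|w\| .
\end{equation}
Thus any choice of unit vectors in $K_\rho$ tends weakly to zero as $\rho\to0$. For a fixed cycle, $\|U(t)w-w\|\le\int\|\Omega w\|\,dt$. Dominated convergence shows that this bound tends to zero uniformly over the unit ball of $K_\rho$.

Let $w_1,w_2,\dots$ be dense in the unit ball of $K$, and put $\rho_j=2^{-j}$. We arrange that the transport $U_j$ accumulated after $j$ stages satisfies
\begin{equation}\label{eq:ind}
\operatorname{dist}(U_jw_i,K_{\rho_j})<\rho_j\qquad\text{for }i\le j .
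\end{equation}
Start with $U_0=I$. Given $U_j$, write $U_jw_i=a_i+b_i$ for $i\le j+1$, where $a_i\in K_{\rho_j}$ and $b_i\perp S_{\rho_j}$. Put $\varepsilon=\rho_{j+1}/3$ and make three choices in order.
\begin{enumerate}
\item By Theorem \ref{th:group} with $\rho=1$, choose a cycle $\pi$ that carries each $b_i$ to within $\varepsilon$ of the infinite dimensional space $K_{\rho_{j+1}}$.
\item Choose $\rho'\le\rho_{j+1}$ so small that $\pi$ displaces the vectors in the unit ball of $K_{\rho'}$ by less than $\varepsilon$ at all times.
\item By Theorem \ref{th:group} with $\rho=\rho_j$, choose a cycle $\pi'$ in $[-1,2\rho_j-1]$ that carries each $a_i$ to within $\varepsilon$ of the unit ball of $K_{\rho'}$. This cycle never moves the $b_i$.
\end{enumerate}
Running $\pi'$ and then $\pi$ gives Equation \ref{eq:ind} for $j+1$.

Let $1\le i\le j$, so that $\|b_i\|<\rho_j$. During $\pi'$, Equation \ref{eq:conc} applies to the transport of $a_i$ with $\rho=\rho_j$. During $\pi$, this vector stays within $2\varepsilon$ of the unit ball of $K_{\rho_j}$. Hence $\|H_{\rho_j}U(t)w_i\|\le C\sqrt{\rho_j}$ throughout the stage. By density, $H_\rho U(t)w\to0$ for all $w\in K$ and $\rho>0$. Weak convergence follows from boundedness, and it is uniform on the compact set $\phi(\Psi)$.
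\end{proof}

In case (b) the error is pushed toward the diagonal $s_1=s_2$, where it has less and less effect on the output. No finite dimensional estimator can behave in this way, since weak and norm convergence then coincide.

\subsection{Random Cycles}
Weak convergence without decay also occurs for inputs that are not designed for it. Form a random cycle $-1\to x_1\to\dots\to x_k\to-1$ by choosing $k\ge1$ with probability $2^{-k}$, and the $x_i$ independently and uniformly in $[-1,1]$.

\begin{theorem}\label{th:random}
Suppose that (G) holds and $\tilde\mu(0)\in K$. Run independent random cycles smoothly, and so slowly that $|\dot f|\le\omega_0$ and $C\|\dot f\|_2^2\le\eta$, with the constants of Theorem \ref{th:slow}. Then $\lim\|\tilde\mu(t)\|\ge(1-\eta)\|\tilde\mu(0)\|$. At the end times $t_j$ of the cycles,
\[
\sup_{\psi\in\Psi}|\ip{\phi(\psi)}{\tilde\mu(t_j)}|\to0\qquad\text{in probability.}
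\]
\end{theorem}
\begin{proof}
The lower bound follows from Equation \ref{eq:asym}. For the convergence we use the tensor square argument familiar from weak mixing. Let $U$ be the transport of one random cycle. The map $\mathcal K F=\mathbb E[UFU^{-1}]$ is a contraction of the Hilbert--Schmidt operators on $K$. If $\mathcal KF=F$, strict convexity gives $UF=FU$ almost surely. By continuity and Theorem \ref{th:group}, $F$ commutes with every orthogonal map. It is therefore scalar, and so $F=0$. A contraction of a Hilbert space has the same fixed vectors as its adjoint, so $I-\mathcal K$ has dense range.

For $F_j=\mathcal K^jF$ we have, in the Hilbert--Schmidt norm,
\[
\mathbb E\|UF_jU^{-1}-F_{j+1}\|^2=\|F_j\|^2-\|F_{j+1}\|^2\to0 .
\]
For each $\varepsilon>0$, the operator norm of $U-I$ is less than $\varepsilon$ with positive probability. Hence $\limsup\|F_j-F_{j+1}\|\le2\varepsilon\|F\|$. So $\mathcal K^j\to0$ strongly on the range of $I-\mathcal K$, and therefore everywhere. In particular, for $v,w\in K$,
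\[
\mathbb E\ip{U(t_j)w}v^2=\ip{\mathcal K^j(w\otimes w)}{v\otimes v}\to0 .
\]
Convergence in probability extends to the random vector $w_\infty$, by approximating it with random vectors that take finitely many values. Equation \ref{eq:asym} and a finite net in the compact set $\Pi_K\phi(\Psi)$ complete the proof.
\end{proof}

\section{Adaptive Control}
Consider the robot of the introduction, with the hysteresis driven by its position $q$. For a reference $q_d$ put $e=q-q_d$ and $E=(e,\dot e)^T$. The sliding mode controller of \cite[Section 5]{dbk}, used with the full distributed estimate, gives
\begin{equation}\label{eq:cl}
\dot E=AE+B\big(\ip\phi{\tilde\mu}+v\big),\qquad \dot{\tilde\mu}=-\phi\,B^T\mathcal PE,\qquad
v=-\frac{k\,B^T\mathcal PE}{\max\{\epsilon,|B^T\mathcal PE|\}} .
\end{equation}

\begin{corollary}
Suppose that (G) holds, $k,\epsilon,\eta>0$, $E(0)=0$ and $\tilde\mu(0)\in K$. For each of the conclusions (a) and (b) of Theorem \ref{th:limits} there is a bounded $C^2$ reference, depending on $\tilde\mu(0)$, such that $\dot q_d,\ddot q_d,E\to0$ and that conclusion holds with $\varrho\ge(1-\eta)\|\tilde\mu(0)\|$.
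\end{corollary}
\begin{proof}
In the layer $|B^T\mathcal PE|<\epsilon$, Equation \ref{eq:cl} is Equation \ref{eq:err} with $A$ replaced by $A-(k/\epsilon)BB^T\mathcal P$. This matrix satisfies a Lyapunov equation with the same $\mathcal P$. Apply Theorem \ref{th:limits} to it, with an input $f$ so slow that Equation \ref{eq:fast} keeps $E$ in the layer. Set $q_d=f-e$. Then $q=f$ is the closed loop trajectory, which is unique because the right side is causal and locally Lipschitz in the supremum norm. Finally, $\ddot e$ is a linear function of $E$ and $z$, so it tends to zero.
\end{proof}

\section{Results and Conclusion}
For one scalar operator with generalized play kernels satisfying (G), we have shown that the error maps of the gradient estimator are strongly dense in the contractions of $K$. A fixed input can make every nonzero error in $K$ wander over a sphere, or vanish weakly with almost no loss of norm. Convergence of the state estimate, of the estimated operator, and of the estimated weight are thus three different properties, even for an exact model. The inputs constructed here have square integrable velocity, and we obtain no bounds on the number or duration of the cycles. Such bounds, and systems with several coupled operators, are left open.

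\section*{Appendix A: Perturbation of the Transport}
Let $n,\bar n:[0,1]\to P$ be curves of unit vectors with a common Lipschitz constant, and let $U,\bar U$ be their transports. Put $y=\bar n-n$ and $\delta=\sup\|y\|$. With constants depending only on the Lipschitz constant, we have $\sup\|\bar U-U\|=O(\delta)$ and
\[
U(1)^{-1}\bar U(1)=I+\Big[U^{-1}(y\wedge n)U\Big]_0^1+\int_0^1U^{-1}(\dot n\wedge y)U\,dt
+O\Big(\delta^2+\delta\int_0^1\|\dot y\|\,dt\Big).
\]
To see this, note that $Z=U^{-1}\bar U$ solves $\dot Z=FZ$ with
\[
F=U^{-1}(\dot y\wedge n+\dot n\wedge y+\dot y\wedge y)U .
\]
The vector $U^{-1}n$ is constant. Also $\Omega y\wedge n=\ip ny\,\dot n\wedge n$ and $\ip ny=-\|y\|^2/2$. Therefore
\[
\frac d{dt}\big(U^{-1}(y\wedge n)U\big)=U^{-1}(\dot y\wedge n)U+O(\delta^2).
\]
It follows that $\mathcal F(t)=\int_0^tF$ is $O(\delta)$, and that $I+\mathcal F(1)$ has the stated expansion. Integration by parts gives
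\[
Z(t)-I=\mathcal F(t)Z(t)-\int_0^t\mathcal FFZ\,d\tau=O(\delta).
\]
Finally, $Z(1)-I-\mathcal F(1)=\int_0^1F(Z-I)\,dt$ is within the stated error, since $\|F\|\le C(\delta+\|\dot y\|)$.

\section*{Appendix B: Groups That Contain Three Dimensional Rotations}
Let $G$ be a strongly closed, connected subgroup of the orthogonal group of an infinite dimensional real Hilbert space $H$, with no closed invariant subspace other than $0$ and $H$. Suppose that its Lie algebra $\g$ contains all $e_i\wedge e_j$ for some orthonormal $e_1,e_2,e_3$. We show that $G$ is the full orthogonal group.

The closed subspace $W=\{w:e_1\wedge w\in\g\}$ contains $e_1,e_2,e_3$. For $p,q\perp e_1$, Equation \ref{eq:bracket} gives $[e_1\wedge p,e_1\wedge q]=q\wedge p$. Hence $p\wedge q\in\g$ for all $p,q\in W$.

Let $Y\in\g$ and let $w_1,w_2,w_3\in W$ be orthonormal. Denote by $p$ and $q$ the components of $Yw_1$ and $Yw_2$ in $W^\perp$. Subtracting wedges of vectors in $W$ from $[Y,w_1\wedge w_2]$ leaves $p\wedge w_2+w_1\wedge q\in\g$. A bracket with $w_3\wedge w_2$ gives $p\wedge w_3\in\g$. A further bracket with $e_1\wedge w_3$ gives $p\wedge e_1\in\g$, after a multiple of $p\wedge w_3$ is added. Thus $p\in W$, and so $p=0$. Since $w_1$ is any unit vector of $W$, the space $W$ is invariant under $\g$.

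For $O\in G$ we have $Oe_1\wedge Oe_2\in\g$, so (F) gives $Oe_1\in W\cup W^\perp$. By connectedness $Ge_1\subset W$, and by irreducibility $W=H$. Hence $G$ contains all plane rotations. On any finite dimensional subspace, a given orthogonal map agrees with a finite product of plane rotations, because an extra dimension is available to correct the determinant. Since $G$ is strongly closed, the claim follows.

\begin{thebibliography}{99}
\bibitem{as} D. Aeyels and R. Sepulchre, \emph{On the Convergence of a Time-Variant Linear Differential Equation Arising in Identification}, Kybernetika, Vol. 30, pp. 715--723, 1994.

\bibitem{ams} W. Ambrose and I. M. Singer, \emph{A Theorem on Holonomy}, Trans. Amer. Math. Soc., Vol. 75, pp. 428--443, 1953.

\bibitem{bkw} H. T. Banks, A. J. Kurdila, and G. Webb, \emph{Identification of Hysteretic Control Influence Operators Representing Smart Actuators, Part I: Formulation}, Math. Probl. Eng., Vol. 3, pp. 287--328, 1997.

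\bibitem{bsdr} J. Baumeister, W. Scondo, M. A. Demetriou, and I. G. Rosen, \emph{On-Line Parameter Estimation for Infinite-Dimensional Dynamical Systems}, SIAM J. Control Optim., Vol. 35, pp. 678--713, 1997.

\bibitem{bs} M. Brokate and J. Sprekels, \emph{Hysteresis and Phase Transitions}, Springer, 1996.

\bibitem{dbk} S. Dadashi, P. Bobade, and A. J. Kurdila, \emph{Online Estimation and Adaptive Control for a Class of History Dependent Functional Differential Equations}, arXiv:1706.04251, 2017.

\bibitem{is} P. Ioannou and J. Sun, \emph{Robust Adaptive Control}, Dover, 2012.

\bibitem{js} V. Jurdjevic and H. J. Sussmann, \emph{Control Systems on Lie Groups}, J. Differential Equations, Vol. 12, pp. 313--329, 1972.

\bibitem{kato} T. Kato, \emph{On the Adiabatic Theorem of Quantum Mechanics}, J. Phys. Soc. Japan, Vol. 5, pp. 435--439, 1950.

\bibitem{kpz} E. Kopeck\'a and A. Paszkiewicz, \emph{Strange Products of Projections}, Israel J. Math., Vol. 219, pp. 271--286, 2017.

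\bibitem{kp} M. A. Krasnoselskii and A. V. Pokrovskii, \emph{Systems with Hysteresis}, Springer, 1989.

\bibitem{na} K. S. Narendra and A. M. Annaswamy, \emph{Stable Adaptive Systems}, Dover, 2005.

\bibitem{rr} D. Rachinskii and M. Ruderman, \emph{Convergence of Direct Recursive Algorithm for Identification of Preisach Hysteresis Model with Stochastic Input}, arXiv:1503.02051, 2015.

\bibitem{tb} X. Tan and J. S. Baras, \emph{Adaptive Identification and Control of Hysteresis in Smart Materials}, IEEE Trans. Automat. Control, Vol. 50, pp. 827--839, 2005.

\bibitem{ts} K. S. Tsakalis, \emph{Bursting Scenaria in Adaptive Algorithms: Performance Limitations and Some Remedies}, Kybernetika, Vol. 33, pp. 17--40, 1997.

\bibitem{zr} P. Zanardi and M. Rasetti, \emph{Holonomic Quantum Computation}, Phys. Lett. A, Vol. 264, pp. 94--99, 1999.
\end{thebibliography}
\end{document}
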